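# THE PRICE OF Q-LINEAR CONVERGENCE OF THE EVALUATION POINTS IN STRONGLY PSEUDOMONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities with an $\eta$-strongly pseudomonotone, $L$-Lipschitz operator in an infinite-dimensional Hilbert space, and put $\kappa=L/\eta$. Suppose that the points at which a deterministic method evaluates the operator converge Q-linearly on every instance. We prove that the worst-case R-linear factor of its output is then at least $1-O(\kappa^{-2})$, whatever memory, inertia or adaptivity it uses. The projected gradient method is therefore optimal in order among such methods, although unrestricted methods attain $1-\Theta(\kappa^{-1})$. The same hypothesis rules out Nesterov acceleration in smooth strongly convex minimization. For unconstrained problems we also determine, up to constants, the cost of halving the error when the evaluation points may overshoot by a factor $\Gamma\in[1,2]$.

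**Keywords.** Q-linear convergence; Lower bound; Pseudomonotone operator; Variational inequality.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space, $C\subseteq H$ a nonempty closed convex set and $A:H\to H$ a mapping. The variational inequality $VI(A,C)$ asks for $x^*\in C$ with
$$\langle Ax^*,y-x^*\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
We take $A$ to be $\eta$-strongly pseudomonotone and $L$-Lipschitz continuous, and write $\kappa=L/\eta$.

Khanh and Vuong [1] analysed the projected gradient method
$$y_{n+1}=P_C(y_n-\lambda Ay_n).\tag{1.2}$$
For $\lambda=\eta/L^2$, every step multiplies the distance to $x^*$ by at most $(1+\kappa^{-2})^{-1/2}$. The convergence is thus Q-linear, and accuracy $\epsilon$ costs $O(\kappa^2\log(1/\epsilon))$ evaluations of $A$. Nwokoye, Okeke and Shehu [2] added inertia and relaxation,
$$y_n=x_n+\delta(x_n-x_{n-1}),\qquad x_{n+1}=(1-\gamma)x_n+\gamma P_C(y_n-\lambda Ay_n),\tag{1.3}$$
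and obtained R-linear convergence, again with a factor $1-O(\kappa^{-2})$.

Methods descending from the extragradient method [3] need only $O(\kappa\log(1/\epsilon))$ evaluations; see Nesterov and Scrimali [4] for strongly monotone operators. Kotsalis, Lan and Li [5] attain the R-linear factor $(1+\kappa^{-1})^{-1/2}$ for the present class, with one projection and one evaluation per step. None of these results says that each new evaluation point is closer to $x^*$ than the previous one. Alternated inertia [6] restores monotonicity only along every second iterate.

We ask whether one method can be Q-linear like (1.2) and fast like [5]. The question matters when evaluating $A$ means actually playing a strategy or posting a price. The following example indicates an obstacle.

**Example 1.1.** Let $C=H=\mathbb R^2$, $\kappa\ge2$ and $Ax=\eta x$. Suppose that $A$ has been evaluated only at points $(a,0)$ with $a\ge1$, most recently at $(1,0)$. With $k=(L-\eta)/3$, the operator
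$$B(a,b)=\big(\eta a-k(1-a+b)_+,\ (\eta+k)b-k(1-a+b)_+\big)$$
takes the same values at those points. By Lemma 2.2 it is $\eta$-strongly monotone and $L$-Lipschitz, and the first coordinate of its zero is at least $1-36\kappa^{-2}$. A step towards the origin longer than $72\kappa^{-2}$ therefore moves away from the solution of $VI(B,C)$.

The example does not settle the question, because Q-linear convergence restricts only large $n$, with a threshold depending on the instance. A method may first surround the solution with evaluation points. It may also keep to one side of the line and trade this offset for forward progress, or report a point at which it never evaluates $A$.

Our aim is to show that none of this helps a deterministic method in infinite dimensions. If $Q$ is the worst-case Q-factor of its evaluation points and $R$ is the worst-case R-factor of its outputs, Theorem 3.1 gives
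$$1-R\le c\big(\kappa^{-2}+(Q-1)_+\big)\tag{1.4}$$
with an absolute constant $c$. This holds already for strongly monotone operators and $C=H$. For gradients of strongly convex functions it holds with $\kappa^{-1}$ in place of $\kappa^{-2}$.

Theorem 3.2 is a sharp finite-time counterpart for $C=H$ and $\kappa\ge2$. If no evaluation point may be more than $\Gamma\in[1,2]$ times as far from $x^*$ as an earlier one, then halving the error takes $\Theta\big(\kappa^2/(1+\kappa\sqrt{\Gamma-1})\big)$ evaluations.

The known general lower bounds have order $\kappa$ for monotone problems [7] and $\sqrt\kappa$ for minimization [8]. Tight contraction factors [9], step-size thresholds [10] and transient growth estimates [11] concern particular iterations. The closest result we know is [12], which proves a lower bound of order $\kappa^2$ for a larger class, where the Lipschitz inequality is assumed only relative to the solution. Our proofs use the resisting oracle and fresh orthogonal directions of Nemirovsky and Yudin [13], and the standard device of a logarithmic cutoff.

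## 2. PRELIMINARIES

We write $t_+=\max\{t,0\}$, $P_C$ for the metric projection and $\mathbb B(p,r)$ for a closed ball.

**Definition 2.1.** For $0<\eta\le L$ we use three classes of $L$-Lipschitz mappings $A:H\to H$.

- (a) $\mathcal P=\mathcal P(\eta,L)$ consists of the *strongly pseudomonotone* ones: $\langle Ay,x-y\rangle\ge0$ implies $\langle Ax,x-y\rangle\ge\eta\|x-y\|^2$.
- (b) $\mathcal M=\mathcal M(\eta,L)$ consists of the *strongly monotone* ones: $\langle Ax-Ay,x-y\rangle\ge\eta\|x-y\|^2$.
- (c) $\mathcal G=\mathcal G(\eta,L)$ consists of the *gradients* $A=\nabla f$ in $\mathcal M$, each taken together with a potential $f$.

**Remark 2.1.** We have $\mathcal G\subseteq\mathcal M\subseteq\mathcal P$. For $A\in\mathcal P$, problem (1.1) has exactly one solution $x^*$ [14]. By [1] or [2, (3.5)], for $0<\lambda<2\eta/L^2$,
$$\big(1+\lambda(2\eta-\lambda L^2)\big)\|P_C(y-\lambda Ay)-x^*\|^2\le\|y-x^*\|^2,\quad\forall y\in H.\tag{2.1}$$

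**Definition 2.2.** A *deterministic method* fixes a point $x_0=y_0$. For $n\ge1$ it produces an *evaluation point* $y_n$ and an *output* $x_n$ as arbitrary functions of $Ay_0,\dots,Ay_{n-1}$. These choices may depend on $\eta$, $L$ and $C$. On $\mathcal G$ the method also receives $f(y_0),\dots,f(y_{n-1})$.

Two operators *agree* at a point if they give the method the same information there. On $\mathcal G$ this includes the value of the potential.

**Definition 2.3** (cf. [15]). For $C=H$, the worst-case factors of a method on a class $\mathcal C$ are
$$Q(\mathcal C)=\sup_{A\in\mathcal C}\ \inf\{q\ge0:\ \|y_{n+1}-x^*\|\le q\|y_n-x^*\|\text{ for all large }n\},$$
$$R(\mathcal C)=\sup_{A\in\mathcal C}\ \limsup_{n\to\infty}\|x_n-x^*\|^{1/n}.$$
If $\{y_n\}$ converges Q-linearly on every instance, then $Q(\mathcal C)\le1$. The same is true if $\|y_n-x^*\|$ is merely eventually nonincreasing on every instance.

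**Lemma 2.1.** *Let $A$ be Lipschitz on every segment. Then $A\in\mathcal M(\eta,L)$ if and only if, for every $x$ and every unit vector $d$, the derivative $\dot A$ of $t\mapsto A(x+td)$ satisfies $\langle\dot A,d\rangle\ge\eta$ and $\|\dot A\|\le L$ almost everywhere.*

*Proof.* A Lipschitz curve in a Hilbert space is differentiable almost everywhere and is the integral of its derivative. □

**Lemma 2.2.** *Let $L>\eta$, $k=(L-\eta)/3$ and $\tau_0=\eta^2/(k(k+\eta))$. For orthonormal $v,e$ and $D>0$, the operator*
$$Bx=\eta x+k\langle x,e\rangle e-k\big(D-\langle x,v\rangle+\langle x,e\rangle\big)_+(v+e)$$
*belongs to $\mathcal M(\eta,L)$. It equals $\eta x$ whenever $\langle x,e\rangle=0$ and $\langle x,v\rangle\ge D$. Its zero is $zv+be$, where*
$$z=\frac{D}{1+\tau_0},\qquad b=\frac{\eta z}{k+\eta}\le\sqrt{\tau_0}\,D.$$

*Proof.* Put $\alpha=\langle d,v\rangle$ and $\beta=\langle d,e\rangle$. Then $\dot B=\eta d+k\beta e+k'(\alpha-\beta)(v+e)$ with $k'\in[0,k]$. Hence
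$$\langle\dot B,d\rangle=\eta+k\beta^2+k'(\alpha^2-\beta^2)\ge\eta,\qquad\|\dot B\|\le\eta+3k=L.$$
The other claims follow by substitution. □

**Lemma 2.3.** *For every $K\ge1$ there is $\theta=\theta(K)\in(0,\frac12]$ such that every ball $\mathbb B(p,r)$ carries a smooth function $\chi:H\to[0,1]$, equal to $1$ on $\mathbb B(p,\theta r)$ and to $0$ outside $\mathbb B(p,r)$, with the following property.*

*Let $A\in\mathcal M(\eta,L)$ and $F,G\in\mathcal M(2\eta,L/2)$. Suppose that $A=F$ on $\mathbb B(p,r)$, and that $\|Gx-Fx\|\le K\eta\|x-p\|$ on the shell $\theta r\le\|x-p\|\le r$. Then:*

- (i) *$A+\chi(G-F)\in\mathcal M(\eta,L)$.*
- (ii) *If also $A=\nabla f$, $G-F=\nabla h$ and $|h(x)|\le K\eta\|x-p\|^2$ on the shell, then $\nabla(f+\chi h)\in\mathcal G(\eta,L)$.*

*Proof.* Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $T\ge1$ put
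$$\theta=e^{-T},\qquad\chi(x)=\zeta\big(T^{-1}\ln(r/\|x-p\|)\big),\qquad\chi(p)=1.$$
The derivatives of $\chi$ vanish off the shell. On the shell, with an absolute constant $c_0$,
$$\|\nabla\chi\|\le\frac{c_0}{T\|x-p\|},\qquad\|\nabla^2\chi\|\le\frac{c_0}{T\|x-p\|^2}.$$
Inside the ball, the derivative of the new operator along a line is $(1-\chi)\dot F+\chi\dot G$ plus a remainder. The remainder is $\dot\chi(G-F)$ in (i), and $\dot\chi(G-F)+\dot h\nabla\chi+h\nabla^2\chi\,d$ in (ii). Its norm is at most $3c_0K\eta/T$. Take $T=\max\{1,3c_0K\}$ and apply Lemma 2.1, noting that $L/2+\eta\le L$. □

We call this operation *gluing $G$ into $\mathbb B(p,r)$*. The result equals $G$ on $\mathbb B(p,\theta r)$ and agrees with $A$ outside $\mathbb B(p,r)$.

## 3. MAIN RESULTS

We begin with the inequality (1.4).

**Theorem 3.1.** *There is an absolute constant $c$ with the following property. Let $H$ be infinite-dimensional, $C=H$ and $0<\eta\le L$. Then every deterministic method satisfies*
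$$R(\mathcal M)\ge1-c\big(\kappa^{-2}+(Q(\mathcal M)-1)_+\big),\tag{3.1}$$
$$R(\mathcal G)\ge1-c\big(\kappa^{-1}+(Q(\mathcal G)-1)_+\big).\tag{3.2}$$

*Proof.* We treat the monotone case (3.1) and the gradient case (3.2) together. Since $R\ge0$ and $c$ may be enlarged, we may assume that $\kappa$ exceeds a large absolute constant and that $Q<1+\nu$ with $0<\nu\le10^{-3}$. It suffices to prove the bounds with $\nu$ in place of $(Q-1)_+$.

We build one operator in infinitely many stages. Each stage either makes the method step away from the solution or keeps it slow for a long time.

**Step 1: model operators.** Fix a smooth $\psi_1:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac1{20}]$ and to $0$ on $[\frac1{10},\infty)$. Fix a smooth bounded $\psi_2:\mathbb R\to\mathbb R$ with bounded derivative, $|\psi_2''|\le\frac14$, and $\psi_2(t)=t$ on $[0,1]$. Let $c_1$ be an absolute bound for the function $(u,a)\mapsto\psi_1(\|u\|)\psi_2(a)$, its gradient and its Hessian.

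Split $H=H_1\oplus H_2$ into two orthogonal infinite-dimensional subspaces, and let $\Pi$ be the projection onto $H_2$. Put
$$\mu=4\eta,\quad m=(4c_1^2+c_1+9)\mu,\quad k=L/10,\quad S=mI+k\Pi.$$
The numbers $K=3m/\eta$ and $\theta=\theta(K)$ are absolute constants. Define
$$\tau=\frac{\mu m}{k(k+m)}=O(\kappa^{-2})\ \text{ (monotone case)},\qquad\tau=\frac\mu k=O(\kappa^{-1})\ \text{ (gradient case)}.$$
As $\kappa$ is large, $\tau\le10^{-3}$ and $2m+8\mu\le L/10$.

Given $p\in H$, $\ell>0$ and a unit vector $v\in H_1$, put $o=p-\ell v$. Write points as $x=o+u+av$ with $u\perp v$. Let $Fx=S(x-p)$, with potential $\frac12\langle S(x-p),x-p\rangle$. Let $G=\nabla g$, where
$$g(x)=\tfrac12\langle Su,u\rangle+\tfrac\mu2(a-\ell)^2+\mu\ell^2\psi_1(\|u\|/\ell)\,\psi_2(a/\ell).$$

Next let $0<D\le\ell$. Let $e$ be a unit vector of $H_2$ in the monotone case, and $e=0$ in the gradient case. Put $b=\langle u,e\rangle$ and
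$$\Lambda_D(t)=\sqrt{D^2/64+t^2}-D/8,\qquad\sigma(x)=D-a-\Lambda_D(\|u-be\|),$$
$$\varphi(s)=\min\{ks_+,\mu D\},\qquad G_{D,e}=G+\varphi(\sigma+b)\,(\nabla\sigma-e).$$
For $e=0$ this operator has the potential $g+\int_0^\sigma\varphi$. We need four properties.

(P1) *$F$, $G$ and $G_{D,e}$ belong to $\mathcal M(2\eta,L/2)$.*

This is clear for $F$. Let $d=\xi+\alpha v$ be a unit vector with $\xi\perp v$. Then $\|\dot G\|\le k+2m$ and
$$\begin{aligned}\langle\dot G,d\rangle&\ge k\|\Pi d\|^2+m\|\xi\|^2+\tfrac34\mu\alpha^2-2c_1\mu|\alpha|\|\xi\|-c_1\mu\|\xi\|^2\\&\ge k\|\Pi d\|^2+8\mu\|\xi\|^2+2\eta.\end{aligned}$$
The derivative of $G_{D,e}-G$ is
$$k'\langle\nabla\sigma+e,d\rangle(\nabla\sigma-e)+\varphi\,\nabla^2\sigma\,d,\qquad k'\in[0,k].$$
Here $\|\nabla\sigma\pm e\|^2\le3$, while $\nabla^2\sigma$ annihilates $v$ and has norm at most $8/D$. So this derivative has norm at most $3k+8\mu$, and its inner product with $d$ is at least $-k\langle e,d\rangle^2-8\mu\|\xi\|^2$. Since $|\langle e,d\rangle|\le\|\Pi d\|$, Lemma 2.1 gives (P1).

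(P2) *$G$ agrees with $F$ where $a=\ell$ and $\|u\|\ge\ell/10$. Also, $G_{D,e}$ agrees with $G$ where $b=0$ and*
$$a+\Lambda_D(\|u\|)\ge D.\tag{3.3}$$

This is immediate from the definitions.

(P3) *$Go=0$, and $G_{D,e}$ vanishes at*
$$q=o+zv+\frac{\mu z}{k+m}\,e,\qquad z=\frac D{1+\tau}.$$
*Moreover $\|q-o-zv\|^2\le\tau z^2$.*

The last inequality follows from $\mu\le m$. It places $q$ in the region $\|u\|\le\ell/20$, $0\le a\le\ell$, where $Gx=Su+\mu av$. Thus $Go=0$ and $Gq=\mu z(v+e)$. At $q$ we have $\sigma+b=\mu z/k$ and $\nabla\sigma=-v$, so the added term equals $-\mu z(v+e)$.

(P4) *For $\|x-p\|\ge\ell$, the differences $G-F$ and $G_{D,e}-F$ satisfy the growth bounds of Lemma 2.3 with constant $K$. The difference $S(\cdot-o)-G$ satisfies them everywhere, with centre $o$.*

Indeed, $\|Gx-Fx\|\le m\|x-p\|+c_1\mu\ell$ and $\|G_{D,e}x-Gx\|\le2\mu\ell$. The corresponding differences of potentials are at most $\frac m2\|x-p\|^2+c_1\mu\ell^2$ and $\mu\ell\|x-p\|$ in absolute value. Finally, $S(\cdot-o)-G$ is $2m$-Lipschitz and vanishes at $o$, and we normalize its potential to vanish there.

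**Step 2: the stages.** A *position* is a quadruple $(A,p,r,N)$ such that:

- $A$ belongs to the class under consideration;
- $A=S(\cdot-p)$ on $\mathbb B(p,r)$;
- the points $y_0,\dots,y_{N-1}$ generated on $A$ lie outside $\mathbb B(p,r)$.

We start from $(S,0,1,0)$. A stage will turn a position into a position $(A',p',r',N')$ with
$$N'>N,\qquad\mathbb B(p',r')\subseteq\mathbb B(p,r/2),\qquad A'\text{ agrees with }A\text{ outside }\mathbb B(p,r).\tag{3.4}$$

Put $\ell=\theta r/3$ and run the method on $A$. Suppose first that $\|y_n-p\|\ge\ell/10$ for all $n$. Glue $S(\cdot-\tilde p)$ into $\mathbb B(p,\ell/20)$, where $\tilde p\ne p$ is close enough to $p$. The two operators have different zeros and yield the same outputs. On one of them the outputs do not converge to the solution, so $R\ge1$ and the proof is finished.

Otherwise let $n_0\ge N$ be the first index with $\|y_{n_0}-p\|<\ell/10$. Choose a unit vector $v\in H_1$ orthogonal to $x_{n_0}-p$ and to $y_i-p$ for all $i\le n_0$. All these points then have coordinate $a=\ell$. Obtain $\bar A$ from $A$ by gluing $G$ into $\mathbb B(p,r)$. By (P2), the runs on $A$ and $\bar A$ produce the same points up to index $n_0$. For the rest of the stage, run the method on $\bar A$.

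For $n\ge n_0$, let $D_n$ be the largest $D\in(0,\ell]$ such that $y_0,\dots,y_n$ satisfy (3.3). Since $D-\Lambda_D(t)$ is continuous and increasing in $D$, they then satisfy it for all smaller $D$ as well. Put
$$z_n=\frac{D_n}{1+\tau},\qquad\omega_n=\frac{\|y_n-o-z_nv\|}{z_n},\qquad W_n=\omega_n^2+\tau,\qquad\beta=3\nu+4\tau.$$
Initially $D_{n_0}=\ell$ and $W_{n_0}\le(1+\tau)^2/100+\tau^2+\tau\le1/80$.

Suppose that the stage has reached an index $n$ with $\omega_n\le\frac18$. In the monotone case choose $e$ orthogonal to $y_i-o$ for all $i\le n+1$. Obtain $\tilde A$ from $A$ by gluing $G_{D_n,e}$ into $\mathbb B(p,r)$, with the same function $\chi$ as for $\bar A$. By (P2), $\tilde A$ agrees with $\bar A$ at $y_0,\dots,y_n$, so it also generates $y_{n+1}$. Its zero is the point $q$ of (P3), because $\|q-p\|<\theta r$.

We end the stage with a *setback* if
$$\|y_{n+1}-q\|>(1+\nu)\|y_n-q\|.\tag{3.5}$$
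If (3.5) fails, Step 3 shows that $D_{n+1}$ exists and that
$$\frac{W_{n+1}}{\sqrt{D_{n+1}}}\le(1+\beta)\frac{W_n}{\sqrt{D_n}}.\tag{3.6}$$
We then end the stage with a *timeout* if $\omega_{n+1}>\frac18$ or $(1+\beta)^{n+1-n_0}\ge1/\tau$. Otherwise we continue with $n+1$. Every stage therefore ends.

**Step 3: proof of (3.6).** Write $y_{n+1}=o+u+av$. Drop the index $n$, and mark the index $n+1$ by a prime. The failure of (3.5), the choice of $e$ and (P3) give
$$\|y_{n+1}-o-zv\|^2\le\big((1+3\nu)\omega^2+3\nu\tau\big)z^2=\big((1+3\nu)W-\tau\big)z^2.\tag{3.7}$$
The right side is at most $(0.13z)^2$, so $a\ge0.87z$. Hence $D'$ exists and $D'\ge0.87z$.

Rescale so that $z'=1$, and write $z=1+\varepsilon$. Then $0\le\varepsilon\le0.151$ and $\|u\|\le0.15$. We claim that
$$\|y_{n+1}-o-zv\|^2\ge(1+3\varepsilon)\omega'^2-3\tau\varepsilon+\varepsilon^2.\tag{3.8}$$
For $\varepsilon=0$ this is an equality. If $\varepsilon>0$, then $y_{n+1}$ satisfies (3.3) with equality at $D'=1+\tau$. Thus $a=1+\tau-\Lambda$, where $\Lambda=\Lambda_{D'}(\|u\|)$. Since
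$$\frac{\|u\|^2}{D'/4+\|u\|}\le\Lambda\le\|u\|,$$
we have
$$\omega'^2=\|u\|^2+(\Lambda-\tau)^2\le0.41\Lambda+0.15\Lambda+\tau^2\le\tfrac23\Lambda+\tau^2.$$
Therefore $2(\Lambda-\tau)\ge3\omega'^2-3\tau$. The left side of (3.8) equals $\omega'^2+2(\Lambda-\tau)\varepsilon+\varepsilon^2$, which proves the claim.

Combining (3.7) and (3.8), we obtain
$$(1+3\varepsilon)W'\le(1+\varepsilon)^2(1+3\nu)W+4\tau\varepsilon-\varepsilon^2\le(1+\varepsilon)^2(1+\beta)W,$$
because $4\tau\varepsilon-\varepsilon^2\le4\tau^2\le4\tau W$. Finally, $(1+\varepsilon)^{5/2}\le1+3\varepsilon$ on $[0,\frac15]$, and $1+\varepsilon=D/D'$. This gives (3.6).

**Step 4: the next position.** Let the stage end at index $n$, and put $N'=n+1$.

*Setback.* The point $q$ differs from $y_0,\dots,y_n$, since $\sigma+b$ is positive at $q$ and nonpositive at those points. Choose a ball centred at $q$ and contained in $\mathbb B(p,\theta r)$ which misses them. Make it so small that (3.5) remains true when $q$ is replaced by any of its points.

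On this ball $\tilde A=G_{D_n,e}$. The difference $S(\cdot-q)-G_{D_n,e}$ is $L$-Lipschitz and vanishes at $q$. So Lemma 2.3, with constant $\kappa$, allows us to glue $S(\cdot-q)$ into the ball. This yields a position with $p'=q$ satisfying (3.4).

*Timeout.* Put $D=D_{n+1}$. By (3.3), for $i\le n+1$ we have $D\le\sqrt2\,\|y_i-o\|$. Hence $\mathbb B(o,D/2)$ misses these points. This ball lies in $\mathbb B(p,\theta r)$, where $\bar A=G$. By (P4) we may glue $S(\cdot-o)$ into it. This yields a position with $p'=o$ and $r'=\theta D/2$ satisfying (3.4).

We estimate $r'$ after a timeout. With $Z=(1+\beta)^{n+1-n_0}$, inequality (3.6) gives
$$W_{n+1}\sqrt{\ell/D}\le Z/80.$$
Either $W_{n+1}>1/64$, or $W_{n+1}\ge\tau\ge1/Z$. In both cases $Z\ge\frac54$ and $\ell/D\le Z^4$. Consequently, for an absolute constant $c_2$,
$$\frac r{r'}=\frac{6\ell}{\theta^2D}\le Z^{c_2}\le(1+\beta)^{c_2(N'-N)}.\tag{3.9}$$

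After either ending, the run on $A'$ reproduces the evaluation points and outputs of the stage up to index $N'$.

**Step 5: the limit.** We have constructed positions $(A_j,p_j,r_j,N_j)$ for all $j$. By (3.4), their balls shrink to a point $p_\infty$. At every other point the operators $A_j$, and their potentials in the gradient case, are eventually constant. Also $\|A_jp_\infty\|\le Lr_j\to0$.

The pointwise limit $A_\infty$ therefore belongs to $\mathcal M$ and vanishes at $p_\infty$. In the gradient case it is the gradient of the limit potential, as one sees by integrating along segments. It agrees with $A_j$ outside $\mathbb B(p_j,r_j)$, so the run on $A_\infty$ reproduces every stage.

A setback at index $n$ gives $\|y_{n+1}-p_\infty\|>(1+\nu)\|y_n-p_\infty\|$. Since $Q<1+\nu$, all but finitely many stages end with a timeout. By (3.9), there is $c'>0$ such that $r_j\ge c'(1+\beta)^{-c_2N_j}$ for all $j$.

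If stage $j$ ends with a timeout, then $\|p_\infty-o\|\le\ell/2$, whereas $x_{n_0}$ has coordinate $a=\ell$. Since $n_0\ge N_j$,
$$\|x_{n_0}-p_\infty\|\ge\frac\ell2=\frac{\theta r_j}6\ge\frac{\theta c'}6(1+\beta)^{-c_2n_0}.$$
These indices $n_0$ tend to infinity. Hence $R\ge(1+\beta)^{-c_2}\ge1-c_2(3\nu+4\tau)$, as required. □

**Corollary 3.1.** *Let $H$ be infinite-dimensional, and let $\mathcal C$ be $\mathcal P$, $\mathcal M$ or $\mathcal G$. Consider the deterministic methods whose evaluation points converge Q-linearly to the solution of $VI(A,C)$ for every $A\in\mathcal C$ and every nonempty closed convex $C$. The infimum $R^*$ of their worst-case R-factors over these problems satisfies*
$$1-c\kappa^{-2}\le R^*\le(1+\kappa^{-2})^{-1/2}\quad\text{for }\mathcal C=\mathcal P,\ \mathcal M,$$
$$1-c\kappa^{-1}\le R^*\le\frac{\kappa-1}{\kappa+1}\quad\text{for }\mathcal C=\mathcal G.$$

*Proof.* The lower bounds follow from Theorem 3.1 with $C=H$, since $Q\le1$ and $\mathcal M\subseteq\mathcal P$. The first upper bound is (2.1) with $\lambda=\eta/L^2$. For $A\in\mathcal G$, the mapping $I-\frac2{L+\eta}A$ has Lipschitz constant at most $\frac{\kappa-1}{\kappa+1}$ [8], and $P_C$ is nonexpansive. This gives the second. □

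The next result measures how much overshoot a given speed requires.

**Theorem 3.2.** *Let $H$ be infinite-dimensional, $C=H$, $\kappa\ge2$ and $1\le\Gamma\le2$, and let $\mathcal C$ be $\mathcal M$ or $\mathcal P$. Let $N(\Gamma)$ be the least $N$ for which some deterministic method satisfies, for every $A\in\mathcal C$,*
$$\|y_j-x^*\|\le\Gamma\|y_i-x^*\|\ \text{ for all }i<j,\qquad\|x_N-x^*\|\le\tfrac12\|y_0-x^*\|.\tag{3.10}$$
*Then $N(\Gamma)$ lies between two absolute positive multiples of*
$$\frac{\kappa^2}{1+\kappa\sqrt{\Gamma-1}}.$$

*Proof. Lower bound.* With $\tau_0\le36\kappa^{-2}$ as in Lemma 2.2, put
$$s=3\tau_0+\sqrt{(\Gamma^2-1)\tau_0}.$$
It suffices to show that $N>1/(576s)$. Suppose the contrary. Since $N\ge1$, we then have $s\le1/576$.

Choose the origin so that $\|y_0\|=1$, and run the method on $Ax=\eta x$. Let $d_n=\min_{j\le n}\|y_j\|$. We prove by induction on $n\le N$ that
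$$d_n\ge1-4sn,\qquad\|y_j-y_i\|\le6(\|y_i\|-d_n+s)\ \text{ for }i<j\le n.\tag{3.11}$$
This is trivial for $n=0$. Assume it for $n$. Then $\|y_j-y_0\|\le\frac1{12}$ for $j\le n$. So these points are at mutual distances at most $\frac16$ and have norms at least $\frac12$. Put $X_j=\|y_j\|-d_n\in[0,\frac16]$. By (3.11),
$$\|y_j-y_i\|^2\le X_i+X_j+s,\qquad i,j\le n.$$

Fix $i\le n$, and put $v=y_i/\|y_i\|$ and $D=d_n-X_i-s\in(0,1]$. For every $j\le n$,
$$\langle y_j,v\rangle\ge\|y_j\|-\frac{\|y_j-y_i\|^2}{2\|y_i\|}\ge D.$$
Choose a unit vector $e$ orthogonal to $y_0,\dots,y_{n+1}$. The operator $B$ of Lemma 2.2 agrees with $A$ at $y_0,\dots,y_n$. Applying (3.10) to $B$ gives
$$\|y_{n+1}-zv\|^2+b^2\le\Gamma^2\big(\|y_i-zv\|^2+b^2\big).$$
Since $\|y_i-zv\|\le2X_i+s+\tau_0$ and $b\le\sqrt{\tau_0}$, it follows that
$$\|y_{n+1}-y_i\|\le3\|y_i-zv\|+\sqrt{(\Gamma^2-1)\tau_0}\le6X_i+4s.$$
As $d_{n+1}\le d_n$, this proves the second part of (3.11) for $n+1$. Choosing $i$ with $X_i=0$ proves the first.

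Now construct $B$ as above for $n=N$ and an index $i$ with $X_i=0$. Its zero $q$ satisfies
$$\|q-y_0\|\le\tfrac1{12}+s+\tau_0+\sqrt{\tau_0}\le\tfrac16.$$
The method returns the same $x_N$ on $A$ and on $B$. Hence (3.10) gives
$$1\le\|x_N\|+\|x_N-q\|+\|q-y_0\|\le\tfrac12+\tfrac1{12}+\tfrac16<1,$$
a contradiction.

*Upper bound.* By (2.1), method (1.2) with $\lambda=\eta/L^2$ gives $N(\Gamma)=O(\kappa^2)$. For $\Gamma>1$, put $t=\frac12\sqrt{\Gamma-1}\le\frac12$ and $\lambda=t/L$. Use the extragradient step
$$y=x-\lambda Ax,\qquad x^+=x-\lambda Ay.$$
Translate $x^*$ to the origin, so that $\langle Aw,w\rangle\ge\eta\|w\|^2$ and $\|Aw\|\le L\|w\|$ for all $w$. Then
$$(1-t)\|x\|\le\|y\|\le\sqrt{1+t^2}\,\|x\|,\qquad\|x^+-y\|\le t\|x-y\|\le t^2\|x\|.$$
Consequently $\|x^+\|\le(1+2t^2)\|y\|$, and
$$\|x^+\|^2=\|x\|^2-2\lambda\langle Ay,y\rangle-\|x-y\|^2+\|x^+-y\|^2\le\Big(1-\frac t{2\kappa}\Big)\|x\|^2.\tag{3.12}$$
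Each evaluation point is therefore at most $(1+2t^2)\sqrt{1+t^2}\le1+3t^2\le\Gamma$ times as far from $x^*$ as any earlier one. By (3.12), $O(\kappa/t)$ evaluations halve the error. The better of the two methods gives the stated bound. □

**Remark 3.1.** Theorem 3.1 covers (1.3) with any deterministic adaptive choice of $\gamma$, $\delta$ and $\lambda$, and with any number of inertial terms. It also shows that backward steps of fast methods are not confined to an initial phase. If $R(\mathcal M)\le1-a/\kappa$ with $a>0$ and $\kappa\ge2c/a$, then $Q(\mathcal M)\ge1+a/(2c\kappa)$. For large $\kappa$ this applies to the method of [5], whose R-linear convergence therefore cannot be improved to Q-linear convergence.

**Remark 3.2.** The hypothesis must concern all evaluation points: by (3.12), every second evaluation point of the extragradient method converges Q-linearly at the fast rate. Our constants are large and have not been optimized. Inequality (3.1) is sharp in order when $(Q-1)_+=O(\kappa^{-2})$, and we do not claim sharpness for larger $Q$. The proofs do not cover randomized methods or spaces of fixed finite dimension.
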